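# The Capacity Cost of Doubt: Sharp Frontiers for Frozen Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that sees noisy copies of $d$ binary primitives can freeze its best guess in $d$ bits. We ask how much it must also remember about which guesses are unreliable, and answer in the end-to-end model of Song (2026). Let $e^{-\Lambda}$ be the error scale of one guess and $s\ge2$ the critical resolution scale. We determine the optimal regret exponent, over all encoders, at capacities $d\pm de^{-x\Lambda}$, apart from a window around $d$ when $s$ is odd. Staying within a constant factor of the unconstrained regret costs $de^{-(x_*+o(1))\Lambda}$ bits beyond $d$, where $x_*$ depends only on the noise. This excess remains polynomial in $d$ after the world can be recovered exactly. It falls to $O(\log d)$ at $1/x_*$ times the recovery threshold, a factor that tends to $(3+2\sqrt2)/2$ for weak signals. With unlimited data the optimal exponent costs $d+(s-1)\log_2d+O_s(1)$ bits. For interval contracts we also find the cost of every smaller exponent, and show that optimal reliability about a $d$-bit world can require $\Theta(d^2)$ bits.

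## 1 Introduction

Training leaves a learner with guesses and with evidence about how far each can be trusted. Both compete for a bounded frozen state. In the model of Song (2026), the learner sees primitives one at a time and is later asked about a combination of them. Song computes the optimal regret when all counts are stored. He also gives a code of $d+O(\log d)$ bits with the optimal exponent, but its guarantee is informative only from about $d^2$ documents, whereas $\Theta(d\log d)$ documents already identify the world. We ask: how much capacity must go to doubt, and how much experience makes that cost disappear?

**Why doubt has a price.** Deployment can hedge over any set of worlds of Hamming diameter below $s$. A good hedge points toward the least reliable primitives in the task. The task is unknown when the state is frozen, so the state must carry information about unreliable primitives everywhere. Even when all guesses are probably correct, the regret is determined by the rare occasions on which some are not.

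**Contributions.**

1. **Frontier (Section 3.2).** We find the regret exponent on both sides of $d$ bits (Theorem 2). At exactly $d$ bits, it pays to forget some guesses in order to record doubts about others.
2. **Lossless freezing (Section 3.3).** We find the capacity that preserves the unconstrained regret, and a sharp sample threshold at which its excess over $d$ becomes logarithmic (Theorem 3). For even $s$, the excess is information about the training noise that no near-optimal learner can avoid keeping (Corollary 4).
3. **Coverage numbers (Section 4).** For the optimal exponent with unlimited data, Song places the coefficient of $\log_2d$ between $-(k-1)$ and $(s-1)2^s$, where $k$ is the task size. It equals $s-1$ (Theorem 5).

**Inherited and new.** The model, its unconstrained regret and the coverage theorem are Song's. Hedging toward unreliable positions comes from soft-decision decoding (Forney, 1966; Chase, 1972). New are the converses for arbitrary encoders, the matching codes and the exact coverage asymptotics. Appendix A gives attributions, and Appendices B and C give the proofs.

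## 2 Operational foundations

**Contract.** Fix $k\ge2$, $\rho\in(0,1]$ and $\varepsilon\in(0,\frac12)$. Put $\lambda=\log\frac{1-\varepsilon}{\varepsilon}$ and $a=2\sqrt{\varepsilon(1-\varepsilon)}$. The world is $\theta\in\{0,1\}^d$, with $d\ge k$.

- *Training.* Each of $n$ independent documents picks a uniform address $i$. With probability $\rho$ it shows $\theta_i$, flipped with probability $\varepsilon$; otherwise it is blank. Its law is $P_\theta$. A possibly randomized rule maps the corpus to a state $W$ of at most $B$ bits.
- *Tasks.* A task is an adversarial $k$-set $I$ and a uniform public polarity $m\in\{0,1\}^I$. Address $i$ is *active* if $\theta_i\ne m_i$, and $J$ counts the active addresses.
- *Deployment.* Given $(W,I,m)$, deployment chooses, possibly at random, a list $S$ of at most $L$ integers. For a public set $\mathcal D$ of $u$ integers, its loss relative to an oracle that knows $\theta$ is
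$$\ell(S,J)=\frac{\min(L,u)-\bigl|S\cap\bigl(\tbinom J2+\mathcal D\bigr)\bigr|}{u}.$$

This is the form to which Song (2026, Section 6) reduces evidence, generation and verification. Let $R_n(B)$ be the least worst-case expected loss over $(\theta,I)$, and put $R_n=R_n(\infty)$.

The *critical scale* $s$ is the least span of a window $\{t,\dots,t+s\}\subseteq\{0,\dots,k\}$ on which no list has identically zero loss. We assume $2\le s<\infty$, fix such a $t$, and put $q=\lfloor s/2\rfloor$. Two properties follow.

- **(P1)** For each task, one list has zero loss on any given set of worlds whose diameter on $I$ is below $s$.
- **(P2)** Every list loses at least $1/u$ at some count in $\{t,\dots,t+s\}$.

Put $E_j=-\log(1-j\rho(1-a)/d)$. Song (2026, Sections 6.2–6.3) proves that $R_n$ equals the Bayes regret under the uniform prior and that, uniformly in $d$ and $n$,
$$R_n\asymp e^{-nE_s}/\sqrt{1+nE_s}.\tag{1}$$

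For weights $v_i$ we write $v(A)=\sum_{i\in A}v_i$.

**Lemma 1 (Half-weight hedge).** Let $v_i\ge0$, and let $\Sigma$ be the sum of the $s$ smallest weights. The family $\{A:v(A)<\Sigma/2\}$ has diameter below $s$.

*Proof.* If $|A\triangle A'|\ge s$, then $v(A)+v(A')\ge\Sigma$. ∎

## 3 A sharp capacity–regret frontier

### 3.1 The doubt curve

In this section the contract is fixed, $d\to\infty$, and
$$\Lambda=n\rho(1-a)/d\to\infty,\qquad \Lambda=O(\log d).$$
A majority vote errs with probability at most $e^{-\Lambda}$. So the world is recovered with high probability once $\Lambda/\log d$ stays above a constant larger than $1$.

A capacity $B$ has *exponent* $\alpha$ if $R_n(B)=e^{-(\alpha+o(1))\Lambda}$. By (1), unlimited capacity has exponent $s$.

The function
$$\psi(z)=\frac{1-\varepsilon^z(1-\varepsilon)^{1-z}-\varepsilon^{1-z}(1-\varepsilon)^z}{1-a}$$
is strictly concave and symmetric about $\frac12$, with $\psi(0)=0$ and $\psi(\frac12)=1$. Define $\Psi$ on $(0,1]$ by
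$$x=\psi(z)-z\psi'(z),\qquad \Psi(x)=x+\psi'(z),\qquad 0<z\le\tfrac12 .$$
This is Hoeffding's error trade-off for one address. If the least reliable fraction $e^{-x\Lambda}$ of the votes is flagged, an unflagged vote errs with probability about $e^{-\Psi(x)\Lambda}$.

The curve is continuous and strictly decreasing, from $\psi'(0)>2$ to $1$. Hence there are unique $0<x_*<x_\circ<1$ with
$$\Psi(x_*)=2,\qquad \Psi(x_\circ)=2x_\circ .$$
Differentiation gives $x_\circ=\max_{0\le z\le1/2}\psi(z)/(1+z)>\frac23$. As $\varepsilon\to\frac12$, the curve tends to $\Psi(x)=(2-\sqrt x)^2$, so
$$x_*\to6-4\sqrt2\approx0.343,\qquad x_\circ\to12-8\sqrt2\approx0.686 .$$

Call $x\in(0,1)$ *admissible* if $\limsup x\Lambda/\log d<1$. This says that $de^{-x\Lambda}$ grows polynomially.

### 3.2 The exact exponent

**Theorem 2 (Capacity–regret frontier).** Let $x\le x_\circ$ be admissible.

1. Capacity $d-de^{-x\Lambda}$ has exponent $sx$.
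2. Capacity $d+de^{-x\Lambda}$ has exponent $s-q\,(2-\Psi(x))_+$.
3. Suppose $x_\circ$ is admissible and $|B-d|\le de^{-x_\circ\Lambda}$. If $s$ is even, $B$ has exponent $sx_\circ$. If $s$ is odd, all limit points of $-\Lambda^{-1}\log R_n(B)$ lie in $[sx_\circ,\ sx_\circ+1-x_\circ]$.

*Proof outline (Appendix B).* The code stores the votes, flags the unreliable ones, and drops a pseudorandom set of votes when it needs space. The converse bounds the probability of the corpora that one state can serve. A shattering argument limits the vote vectors. For each vote vector, Janson's inequality limits the locations of the unreliable votes. The $2^B$ states must together serve half of all corpora by probability. ∎

**Forgetting in order to doubt.** A state containing only the majority vector has exponent at most $\lceil s/2\rceil$. Indeed, when that vector has count $t+q$, at most $\lceil s/2\rceil$ wrong votes reach the count in (P2). Since $sx_\circ>2s/3\ge\lceil s/2\rceil$, the majority vector is a strictly suboptimal use of $d$ bits whenever $x_\circ$ is admissible.

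### 3.3 Lossless freezing

For a constant $\kappa>1$, let $B_\kappa$ be the least $B$ with $R_n(B)\le\kappa R_n$.

**Theorem 3 (Threshold for compact lossless knowledge).** Suppose $\Lambda/\log d\to\tau\in[0,\infty)$. For every $\kappa>1$,
$$B_\kappa=\begin{cases}d+d\,e^{-(x_*+o(1))\Lambda},&\tau<1/x_*,\\[2pt] d\pm O(\log d),&\tau>1/x_*.\end{cases}$$

The threshold does not depend on $\kappa$, $k$, $s$ or the deployment budgets. For $\varepsilon=\frac14$ it is $1/x_*\approx2.87$.

For $1<\tau<1/x_*$, the learner knows the whole world with high probability and still needs $d^{1-x_*\tau+o(1)}$ further bits. For even $s$, those bits necessarily describe noise.

**Corollary 4 (Memorization after recovery).** Let $s$ be even, $\tau<1/x_*$ and $\theta$ uniform. Among schemes of any capacity with regret at most $\kappa R_n$, the least excess memorization $\mathrm I(W;X_{1:n}\mid\theta)$ is $de^{-(x_*+o(1))\Lambda}$.

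## 4 Exact coverage numbers

We now let $n\to\infty$ first. A set of worlds is *compatible* if every task has a list with zero loss on the whole set. Let $\mathcal H_\gamma$ consist of the nonempty sets contained in $\{\theta:D_{\rm KL}(Q\|P_\theta)<\gamma\}$ for some $Q$. The *coverage number* $K_\gamma$ is the least number of compatible sets such that each member of $\mathcal H_\gamma$ lies in one of them.

By Song's coverage theorem, $\lceil\log_2K_\gamma\rceil$ is the least $B$ with $\liminf_n-\frac1n\log R_n(B)\ge\gamma$. The largest feasible $\gamma$ is $E_s$.

An *interval contract* is one in which $\mathcal D$ is an interval and $L<2u$.

**Theorem 5 (Coverage numbers).** Put $r=s-1$.

1. For every contract and $d\ge3k$,
$$\log_2K_{E_s}=d+r\log_2d+O_s(1).$$
2. For interval contracts, with an absolute implied constant,
$$\log_2K_{E_s}=d+\log_2\tbinom dr+s^2+O(s\log s).$$
3. For interval contracts, $0\le j\le r$ and $E_j<\gamma\le E_{j+1}$,
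$$\log_2K_\gamma=d+\max\{\,j-\lfloor r/2\rfloor,\ 2j-r\,\}\log_2d+O_s(1).$$

**Interpretation.** The three terms in part 2 pay for the guesses, the names of the $s-1$ least reliable addresses, and the weighing of those addresses against one another.

The last term can dominate. Take $k=d$, $L=1$, and let $u$ be the largest power of two not exceeding $\binom d2$. The criterion in Appendix C gives $s=\Theta(d)$, so the optimal exponent requires $\Theta(d^2)$ bits.

In part 3, raising the exponent by one step costs $\log_2d$ bits up to about half the optimum, and $2\log_2d$ bits afterwards.

## 5 Unification and scope

The table collects the cost of doubt as experience grows.

| experience | requirement | bits beyond $d$ |
|---|---|---|
| $\Lambda\sim\tau\log d$, $\tau<1/x_*$ | regret $\le\kappa R_n$ | $d^{1-x_*\tau+o(1)}$ |
| $\Lambda\sim\tau\log d$, $\tau>1/x_*$ | regret $\le\kappa R_n$ | $O(\log d)$ |
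| $n\to\infty$ first | exponent $E_s$ | $(s-1)\log_2d+O_s(1)$ |
| $n\to\infty$ first, interval contract | vanishing regret | $-\lfloor\frac{s-1}2\rfloor\log_2d+O_s(1)$ |

**Scope.** Section 3 covers every contract with $2\le s<\infty$, including those in which all pairs of worlds are compatible. It assumes uniform addresses, homogeneous noise and unbudgeted access to the frozen state.

**Open problems.** We do not determine the exponent inside the central window for odd $s$, the behaviour at $\tau=1/x_*$, or Theorem 5(2)–(3) beyond interval contracts.

## References

- N. Alon, Z. Jin and B. Sudakov. The Helly number of Hamming balls and related problems. 2024.
- M. Arvinte and J. I. Tamir. Wideband and entropy-aware deep soft bit quantization. arXiv:2110.09541, 2021.
- G. Brown, M. Bun, V. Feldman, A. Smith and K. Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? STOC, 2021.
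- D. Chase. A class of algorithms for decoding block codes with channel measurement information. IEEE Trans. Inf. Theory, 1972.
- V. Feldman, G. Kornowski and X. Lyu. Trade-offs in data memorization via strong data processing inequalities. arXiv:2506.01855, 2025.
- G. D. Forney. Generalized minimum distance decoding. IEEE Trans. Inf. Theory, 1966.
- W. Hoeffding. Asymptotically optimal tests for multinomial distributions. Ann. Math. Statist., 1965.
- S. Janson. Poisson approximation for large deviations. Random Structures Algorithms, 1990.
- J. Kahn, J. Komlós and E. Szemerédi. On the probability that a random ±1-matrix is singular. J. Amer. Math. Soc., 1995.
- D. J. Kleitman. On a combinatorial conjecture of Erdős. J. Combin. Theory, 1966.
- Z.-W. Liu, C. Perry, Y. Zhu, D. E. Koh and S. Aaronson. Doubly infinite separation of quantum information and communication. arXiv:1507.03546, 2016.
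- C. Perry, R. Jain and J. Oppenheim. Communication tasks with infinite quantum-classical separation. Phys. Rev. Lett., 2015.
- B. Razeghi. Soft GRAND under channel uncertainty. arXiv:2609.29688, 2026.
- A. Sanderovich, S. Shamai, Y. Steinberg and G. Kramer. Communication via decentralized processing. IEEE Trans. Inf. Theory, 2008.
- Z. Song. Foundations of generative solvability: common-success coverage and joint resource frontiers. arXiv:2611.37024, 2026.
- Yu. A. Zuev. Asymptotics of the logarithm of the number of threshold functions of the algebra of logic. Soviet Math. Dokl., 1989.

## Appendix A. Attribution and related work

**Frozen knowledge.** Song's compact code uses the Helly theorem of Alon, Jin and Sudakov (2024), and his capacity lower bound uses the Sauer–Shelah lemma. That bound lies below $d$, so it does not show that doubt costs anything. He lists the finite-sample behaviour of compact codes in growing dimension as open. Theorem 3 locates the sample size at which a code of that length can first be lossless.

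**Soft decisions.** Lemma 1 is a form of Forney's (1966) decoding criterion, and $\Psi$ is the curve of Hoeffding (1965). The constant $12-8\sqrt2$ is the classical asymptotic efficiency of errors-and-erasures decoding on the Gaussian channel. Here it appears as the optimum over all $d$-bit encoders for even $s$.

Arvinte and Tamir (2021) note that the cost of soft bits approaches one bit per symbol at high signal-to-noise ratio. Compression without knowledge of the code is studied through communication rates by Sanderovich et al. (2008) and through guesswork by Razeghi (2026). Our question concerns the vanishing rate above one bit, and we know of no earlier converse for it.

**Exclusion.** The game in Appendix B.3 is a noisy, count-valued relative of the exclusion game of Perry, Jain and Oppenheim (2015). Liu et al. (2016) prove a linear lower bound for that game at error at most $(d+1)^{-k}$. Lemma 6 applies at every error level.

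**Memorization.** The measure in Corollary 4 is that of Brown et al. (2021) and Feldman, Kornowski and Lyu (2025). Their lower bounds concern classification from few examples. Ours persists after the parameter has been identified.

## Appendix B. Proofs for the frontier

A probability is *negligible* if it is $O(e^{-(s+1)\Lambda})$, and hence $o(R_n)$. Positive constants $c,C$ depend only on $k$ and may change between lines.

### B.1 Poissonization

Let $n_\pm=n(1\pm d^{-1/3})$. A Poisson variable of mean $n_\pm$ falls on the wrong side of $n$ with probability $e^{-\Omega(d^{1/3}\Lambda)}$, which is negligible. Rules may discard documents. So it suffices to prove upper bounds for a Poisson number of documents of mean $n_-$, and lower bounds for mean $n_+$. Either replacement changes $\Lambda$ by $o(1)$.

The unconstrained Bayes regret with mean $n_-$ is $(1+o(1))R_n$. Indeed, both regrets average the same function of the number of non-blank documents addressed to $I$. The binomial and Poisson probabilities of this number have ratio $1+o(1)$, uniformly up to any constant multiple of $\Lambda$. Beyond a large multiple, both tails are negligible.

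We work in the Poisson model from now on. Let $Y_i$ be $\lambda$ times the number of correct tokens minus incorrect tokens at address $i$. The $Y_i$ are i.i.d., with
$$\mathbb E e^{-zY}=e^{-\Lambda\psi(z)}.\tag{2}$$

Let $\hat\theta_i$ be the majority vote, with a fair coin on ties, and let $w_i=|Y_i|$ be its *reliability*. Under the uniform prior, $\hat\theta$ is uniform and independent of $w$. Given the corpus and coins, the votes are wrong independently, with probabilities $1/(1+e^{w_i})$.

For $x\in(0,1)$ with parameter $z$, put $y_x=\psi'(z)\Lambda=(\Psi(x)-x)\Lambda$. Then
$$p_x:=\mathbb P(w_i\le y_x)=e^{-(x+o(1))\Lambda},\qquad \mathbb P(Y<-y_x)\le e^{-\Psi(x)\Lambda},\qquad \mathbb P(Y=0)=e^{-(1+o(1))\Lambda}.\tag{3}$$
The first estimate follows from Cramér's theorem and $\mathbb P(Y\le0)\le e^{-\Lambda}$. The second is Markov's inequality applied to (2) at $1-z$. For the third, tilting at $z=\frac12$ gives $\mathbb P(Y=0)=e^{-\Lambda}\mathbb P(N_1=N_2)$, where $N_1,N_2$ are i.i.d. Poisson of mean $\Theta(\Lambda)$. The last probability is $\Theta(\Lambda^{-1/2})$.

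### B.2 Achievability

**The code.** Its parameters are $x\in(0,1)$ and a dropping rate $\beta\ge0$. Identify addresses with elements of a field of size $2^{\lceil\log_2d\rceil}$. Draw and store a uniform polynomial of degree below $\nu$, where $\nu\ge k$ is an even constant.

*Drop* an address if the polynomial maps it into a fixed set of density $\beta$. Drops are $\nu$-wise independent. Store $\hat\theta_i$ for every other address. If also $w_i\le y_x$, *flag* the address by storing $i$ and the integer $w_i/\lambda$.

Suppose $x$ is admissible. By the Chernoff bound, more than $2dp_x$ flags occur with negligible probability. That many flags take $O(\Lambda dp_x)$ bits.

If $\beta d$ grows polynomially, the $\nu$-th moment bound shows that fewer than $\beta d/2$ drops occur with probability $O((\beta d)^{-\nu/2})$. This is negligible for large $\nu$. On these exceptional events we store an arbitrary state. Thus
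$$B\le d-\beta d/2+O(\Lambda dp_x+\log d),\tag{4}$$
and we may analyse the untruncated record.

**The decoder.** Under the uniform prior, the primitives are independent given the record. Their posterior log-odds have magnitudes $v_i=0$ if dropped, $v_i=w_i$ if flagged, and otherwise
$$v_i=\omega:=\log\frac{\mathbb P(Y>y_x)}{\mathbb P(Y<-y_x)}\ge\Psi(x)\Lambda-o(1)>y_x .$$
Deployment plays a Bayes-optimal list, chosen as a function of the posterior law of $J$.

We use Song's symmetry argument. Flipping $\theta_i$, the data at $i$ and $m_i$ preserves both $J$ and its posterior law. The drops on each $k$-set are i.i.d. So the regret is the same for all $(\theta,I)$ and equals its Bayes value.

Let $\Sigma$ be the sum of the $s$ smallest $v_i$ on $I$. By Lemma 1 and (P1), one list serves all error sets $A\subseteq I$ with $v(A)<\Sigma/2$. Every error set has posterior probability at most $e^{-v(A)}$. Hence
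$$\text{conditional regret}\le2^ke^{-\Sigma/2}.\tag{5}$$
If all weights on $I$ equal $\omega$, an unserved set has at least $\lceil s/2\rceil$ elements, and the bound improves to $2^ke^{-\lceil s/2\rceil\omega}$.

Put $\xi=e^{-\omega/2}$ and $\zeta=\beta+e^{-\Lambda}$. By (2), $\mathbb E[e^{-v_i/2};v_i<\omega]\le\zeta$. Summing (5) over the choices of the $s$ lightest addresses gives
$$\text{regret}\le C\bigl(\zeta(\zeta+\xi)^{s-1}+\xi^{2\lceil s/2\rceil}\bigr).\tag{6}$$

**Achievability in Theorem 2.** Run the code with an admissible $x'>x$, and let $x'\downarrow x$ at the end.

For part 1, take $\beta$ between $3e^{-x\Lambda}$ and $4e^{-x\Lambda}$. By (4) the code fits. By (6) its exponent is at least $s\min\{x,\Psi(x')/2\}$. This tends to $sx$ because $x\le x_\circ$.

For part 2, take $\beta=0$ and put $\Psi'=\min\{2,\Psi(x')\}\in(1,2]$. By (6) the exponent is at least
$$\min\{1+(s-1)\Psi'/2,\ \lceil s/2\rceil\Psi'\}=s-q(2-\Psi').$$

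**Achievability in Theorem 3.** Take $\beta=0$ and $x<x_*$, so that $\Psi(x)>2$. We show that the regret is $(1+o(1))R_n$.

Condition on $m$ and the record on $I$. Let $\varrho$ be the conditional regret of our decoder, and $\varrho_0$ that of the Bayes rule that sees the corpus. Let $\mathsf G$ be the event that all unflagged votes on $I$ are correct. Its complement has conditional probability at most $ke^{-\omega}$.

Given $\mathsf G$, the unflagged primitives are determined, and the law of the flagged ones depends only on the record. So $J$ is then independent of the corpus. Therefore
$$\varrho_0\ge\min_S\mathbb E[\ell(S,J)\mathbf 1_{\mathsf G}]\ge\varrho-ke^{-\omega}.$$
Combining this with (5) gives, for every $\eta\in(0,1)$,
$$\varrho-\varrho_0\le2^ke^{-(1-\eta)\Sigma/2-\eta\omega}.$$

Choose $\eta$ with $(1-\eta)\Psi(x)>2$. By (2), $\mathbb Ee^{-(1-\eta)v_i/2}=O(e^{-\Lambda\psi((1-\eta)/2)})$. Thus
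$$\mathbb E(\varrho-\varrho_0)=O\Bigl(\exp\bigl\{-\Lambda\bigl[s\,\psi\bigl(\tfrac{1-\eta}2\bigr)+2\eta\bigr]\bigr\}\Bigr).$$
Since $\psi(\frac{1-\eta}2)=1-O(\eta^2)$, the bracket exceeds $s$ for small $\eta$. The excess regret is therefore $o(R_n)$.

If $\tau<1/x_*$, use (4) and let $x\uparrow x_*$. If $\tau>1/x_*$, choose $x\in(1/\tau,x_*)$. Then $dp_x=d^{-\Omega(1)}$, and $j$ or more flags occur with probability at most $(dp_x)^j$. This is negligible for a large constant $j$, so $d+O(\log d)$ bits suffice.

### B.3 Converse

**An exclusion game.** Draw $\theta$ uniformly, and let $W$ be a possibly randomized $B$-bit function of the corpus. Draw a uniform ordered $k$-tuple $I$ of distinct addresses and a uniform polarity $m$. A deterministic rule names a count $\chi(W,I,m)\in\{t,\dots,t+s\}$. Its *error* is $\delta=\mathbb P(J=\chi)$.

Given a scheme with regret $R$, fix the deployment coins that minimize its average loss, and name the count supplied by (P2). This gives $\delta\le uR$.

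For a fixed state and world, put $e_W(\theta)=\mathbb P_{I,m}(J=\chi)$.

**Lemma 6 (A state serves few worlds).** For every $W$ and $\delta>0$, the set $\{\theta:e_W(\theta)\le\delta\}$ has VC dimension at most $C(1+d\delta^{1/s})$.

*Proof.* Suppose it shatters a set $Z$ of size $D$. After halving $Z$ we may assume $D\le d/2$. We may also assume that $D$ exceeds a large constant. Choose a random member $\theta$ of the family such that $\theta_Z$ is uniform.

Consider tasks $I=(F,I')$ whose first $s$ addresses $F$ lie in $Z$ and whose other addresses $I'$ lie outside $Z$. They have probability at least $c(D/d)^s$.

Fix $I'$. For any $\lfloor D/s\rfloor$ disjoint choices of $F$, the blocks $\theta_F$ are independent, so
$$\sum_F\mathrm I(\theta_F;\theta_{I'})\le\mathrm H(\theta_{I'})\le k .$$
Average over such choices and apply Pinsker's inequality. For uniform $F$, the law of $(\theta_F,\theta_{I'})$ is on average within total variation $2^{-k-1}$ of the product of its marginals.

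Under that product law, exactly $t$ addresses of $I'$ are active with probability at least $2^{-(k-s)}$. Given $m$ and $\theta_{I'}$, the count on $F$ equals $\chi-t$ with probability at least $2^{-s}$. So $J=\chi$ has probability at least $2^{-k}$ under the product law, and at least $2^{-k-1}$ under the true law. Hence $\delta\ge\mathbb E\,e_W(\theta)\ge c(D/d)^s$. ∎

The conditional error $\delta(W,\hat\theta,w)=\mathbb P(J=\chi\mid W,\hat\theta,w)$ is computed from the product posterior of B.1. It is thus defined for every triple.

**Lemma 7 (A state serves few patterns of doubt).** Let $s=2q$ and let $x$ be admissible. For each fixed $(W,\hat\theta)$ there is a set $\mathcal B(W,\hat\theta)$ of reliability vectors, of probability at most $e^{-c\,dp_x}$, such that
$$\delta(W,\hat\theta,w)\ge c\,(p_xe^{-y_x})^q\qquad\text{for all }w\notin\mathcal B(W,\hat\theta).$$

*Proof.* Split a task as $(F_+,F_-,I')$, with sizes $q,q,k-s$. Let $m^*$ be the polarity under which $\hat\theta$ is active exactly on $F_-$ and the first $t$ addresses of $I'$. Its count is then $t+q$.

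Either $\chi(W,I,m^*)\ge t+q$ for at least half of the tuples, or $\chi(W,I,m^*)\le t+q$ for at least half. Assume the former; in the other case use $F_-$ in place of $F_+$.

Call a $q$-set $F$ *exposed* if $\chi\ge t+q$ for at least a quarter of the tuples whose $F_+$ enumerates $F$. At least a third of all $q$-sets are exposed. Let $N$ count the exposed subsets of $U=\{i:w_i\le y_x\}$.

Take a tuple with $F_+\subseteq U$ and $\chi\ge t+q$. We have $J=\chi$ if $m=m^*$ and the wrong votes on $I$ are exactly the first $\chi-t-q$ addresses of $F_+$. This has conditional probability at least $4^{-k}e^{-qy_x}$. Therefore
$$\delta(W,\hat\theta,w)\ge4^{-k-1}e^{-qy_x}N\Big/\binom dq .$$

The set $U$ contains each address independently with probability $p=p_x$, and $dp\ge1$. So $\mu=\mathbb EN\ge\frac13\binom dqp^q$. Summing over ordered pairs of intersecting exposed sets, including equal pairs,
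$$\bar\Delta:=\sum p^{|F\cup F'|}\le\mu\,2^q(dp)^{q-1}.$$
Janson's (1990) inequality gives $\mathbb P(N\le\mu/2)\le e^{-\mu^2/(8\bar\Delta)}\le e^{-c\,dp}$. Take $\mathcal B=\{N\le\mu/2\}$. ∎

**Proposition 8 (Capacity converse).** Suppose $\delta\le e^{-\alpha\Lambda}$ for a constant $\alpha>0$. Put $\Gamma=\log d+\Lambda de^{-\alpha\Lambda/s}$.

- (a) $B\ge d-O(\Gamma)$.
- (b) Suppose also that $s=2q$ and $\alpha>q\Psi(x)$ for an admissible $x$. Then $\mathbb P(w\in\mathcal B(W,\hat\theta))\ge\frac12$, and $B\ge d+c\,dp_x-O(\Gamma)$.

*Proof.* By Markov's inequality, $\delta(W,\hat\theta,w)\le2e^{-\alpha\Lambda}$ with probability at least $\frac12$. All votes in a task are correct with conditional probability at least $2^{-k}$. So on this event $e_W(\hat\theta)\le2^{k+1}e^{-\alpha\Lambda}$.

The Sauer–Shelah lemma bounds a class of VC dimension at most $D$, where $1\le D\le d$, by $(ed/D)^D$. By Lemma 6, each state therefore admits at most $2^{O(\Gamma)}$ such vectors $\hat\theta$. Since $\hat\theta$ is uniform, a union bound over states gives $\frac12\le2^{B-d+O(\Gamma)}$. This proves (a).

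In case (b), (3) gives $(p_xe^{-y_x})^q=e^{-(q\Psi(x)+o(1))\Lambda}$. So by Lemma 7 the same event forces $w\in\mathcal B(W,\hat\theta)$. As $w$ and $\hat\theta$ are independent, the union bound improves to $\frac12\le2^{B-d+O(\Gamma)}e^{-c\,dp_x}$. ∎

**Converse in Theorem 2.** Suppose a subsequence beats the claimed exponent. Since $R_n(B)\ge R_n$, we obtain a game with $\delta\le e^{-\alpha\Lambda}$, where $\alpha<s$ exceeds the claimed exponent.

In part 1, $\alpha>sx$. Proposition 8(a) gives $B\ge d-o(de^{-x\Lambda})$, a contradiction.

In part 2, $\alpha>s-2q+q\Psi(x)$. First let $s$ be even, and choose $x'<x$ with $\alpha>q\Psi(x')$. Since $x'<x_\circ$, we have $\alpha/s>\Psi(x')/2>x'$. Proposition 8(b) gives $B\ge d+de^{-(x'+o(1))\Lambda}$, a contradiction.

Now let $s=2q+1$. By averaging, we can fix the last address $i$ of the task and its polarity so that the error conditional on $Y_i=0$ is at most $\delta/\mathbb P(Y=0)$. Under this conditioning the other addresses keep their law. The data at $i$ act as training randomness, and the activity of $i$ is a fair bit independent of $W$ and of the other addresses.

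Let $J'$ be the count on the other $k-1$ addresses, and put $\chi'=\min\{\chi,t+s-1\}$. If $J'=\chi'$, then $J=\chi$ with probability $\frac12$. We obtain a game with parameters $(d-1,k-1,t,2q)$ and error at most
$$2\delta/\mathbb P(Y=0)\le e^{-(\alpha-1-o(1))\Lambda}.$$
As $\alpha-1>q\Psi(x)$, the even argument gives a contradiction.

Part 3 follows from parts 1 and 2 at $x_\circ$, by monotonicity in $B$. ∎

**Converse in Theorem 3.** Let $\tau<1/x_*$. For every $x$ slightly above $x_*$, Theorem 2(2) gives an exponent below $s$. Hence $B_\kappa>d+de^{-x\Lambda}$ eventually.

If $\tau>1/x_*>1$, apply Proposition 8(a) with $s/\tau<\alpha<s$. It gives $B_\kappa\ge d-O(\log d)$. ∎

### B.4 Proof of Corollary 4

Each vote errs with probability at most $e^{-\Lambda}$, so $\mathrm H(\hat\theta\mid\theta)=O(d\Lambda e^{-\Lambda})$. For $x<x_*$, the lossless code therefore has $\mathrm H(W\mid\theta)=O(\Lambda dp_x)$. This gives the upper bound.

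For the lower bound, take an admissible $x>x_*$, so that $q\Psi(x)<s$. By Proposition 8(b), the event $w\in\mathcal B(W,\hat\theta)$ has probability at least $\frac12$. It would have probability at most $e^{-c\,dp_x}$ if $w$ were independent of $(W,\hat\theta)$. Data processing gives $\mathrm I(w;W,\hat\theta)\ge c\,dp_x/2-\log2$.

Since $w$ is independent of $\theta$,
$$\mathrm I(w;W\mid\theta)\ge\mathrm I(w;W,\hat\theta)-\mathrm H(\hat\theta\mid\theta)\ge de^{-(x+o(1))\Lambda}.$$
In the Poisson simulation, $W$ depends on the corpus only through its first $n$ documents and the indicator that they exist. So the left side is at most $\log2$ plus the original scheme's $\mathrm I(W;X_{1:n}\mid\theta)$. Let $x\downarrow x_*$. ∎

## Appendix C. Proofs for the coverage numbers

**Plausible sets.** For every $Q$, the divergence $D_{\rm KL}(Q\|P_\theta)$ is a sum of functions of single coordinates. With $\theta_0$ a minimizer, write
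$$D_{\rm KL}(Q\|P_{\theta_0\oplus A})=D_0+v(A),\qquad v_i\ge0 .$$

Two worlds at distance $j$ have Bhattacharyya coefficient $e^{-E_j}$. So their two divergences sum to at least $2E_j$, with equality when $Q$ is their normalized geometric mean. That law gives equal mass to both tokens at each differing address. Its divergence is therefore $E_j$ on the whole subcube spanned by the pair.

Consequently, if $E_j<\gamma\le E_{j+1}$, then every $j$-dimensional subcube belongs to $\mathcal H_\gamma$. Moreover, each member of $\mathcal H_\gamma$ lies in some $\theta_0\oplus\mathcal F$, where $\mathcal F=\{A:v(A)<\gamma-D_0\}$ has diameter at most $j$.

**Interval contracts.** A common zero-loss list for a set of counts must lie in the intersection of their supports if $L\le u$, and contain their union if $L\ge u$. For an interval contract and counts with extremes $i\le i'$, both conditions reduce to
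$$\tbinom{i'}2-\tbinom i2\le|u-L| .$$
By convexity this fails for $i'=k$ and $i\le k-s$. Two worlds at distance at least $s$ receive such counts in some task. Hence a set is compatible exactly when its diameter is at most $r=s-1$.

### C.1 Upper bounds in parts 1 and 2

Let $\gamma=E_s$. Order the addresses so that $v_1\le v_2\le\cdots$, and put $\Sigma=v_1+\dots+v_s$. The worlds $\theta_0$ and $\theta_0\oplus[s]$ give $2D_0+\Sigma\ge2E_s$. So every $A\in\mathcal F$ has $v(A)<\Sigma/2$.

Put $v_i'=\min(v_i,v_s)$. The family $\{A:v'(A)<\Sigma/2\}$ contains $\mathcal F$, and its translate by $\theta_0$ is compatible by Lemma 1.

This translate is determined by $\theta_0$, the set of the $r$ lightest addresses, and which of the linear forms
$$v(A)+iv_s-\Sigma/2\qquad(A\subseteq[r],\ 0\le i\le s)$$
are negative. Homogeneous halfspaces in $\mathbb R^s$ have VC dimension $s$, so there are at most $((s+1)2^r+1)^s$ patterns. Thus
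$$K_{E_s}\le2^d\tbinom dr2^{s^2+O(s\log s)}.$$

### C.2 Lower bound in part 1

We show that a compatible set contains at most two $r$-dimensional subcubes. Suppose it contains three. At least $d-3r$ coordinates are fixed in all three, and on each of these some two agree. So two of the subcubes, $\mathcal C$ and $\mathcal C'$, agree on a set $I'$ of $k-s$ fixed coordinates.

Let $F$ be the free coordinates of $\mathcal C$. Choose $y\in\mathcal C'\setminus\mathcal C$, and an address $i\notin F$ where $y$ differs from $\mathcal C$. On the task $F\cup\{i\}\cup I'$, choose the polarity that makes $y$ active on $F\cup\{i\}$ and on exactly $t$ addresses of $I'$.

Then $\mathcal C$ realizes the counts $t,\dots,t+r$, and $y$ realizes $t+s$. This contradicts (P2). Hence $K_{E_s}\ge2^{d-s}\binom dr$. ∎

### C.3 Lower bound in part 2

**A compatible set has density above $\frac34$ in at most one $r$-dimensional subcube.** Take two distinct subcubes, and suppose each has $j$ free coordinates that the other fixes. Couple uniform points of the two so that they are opposite on the common free coordinates.

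If $j=0$, their distance always exceeds $r$. Otherwise it is at least $r-j+X+X'$, where $X,X'\sim\mathrm{Bin}(j,\frac12)$ can be coupled as we wish. Take $X=Z+b$ and $X'=j-1-Z+b$, with $Z\sim\mathrm{Bin}(j-1,\frac12)$ and $b$ an independent fair bit. The distance exceeds $r$ whenever $b=1$.

A set of density above $\frac34$ in both subcubes would contain both points with probability above $\frac12$. It would thus have diameter above $r$.

**Many traces are forced.** Let $\mathcal C$ be an $r$-dimensional subcube, and let $T\subseteq\mathcal C$ be cut out by a halfspace and have density above $\frac34$. Extend $\mathcal C$ to an $s$-dimensional subcube with coordinates $\sigma\in\{\pm1\}^s$. Using the new coordinate for the constant term, write
$$T=H\cap\mathcal C,\qquad H=\{\sigma:\langle h,\sigma\rangle>0\},$$
with $h$ orthogonal to no vertex.

Start from the geometric-mean law of this subcube. At each free address $i$, move mass $\eta h_i$ from token $-1$ to token $+1$. The divergence to world $\sigma$ becomes $E_s-\eta\lambda\langle h,\sigma\rangle+O(\eta^2)$. For small $\eta>0$ this shows $H\in\mathcal H_{E_s}$.

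Every other vertex of the subcube is antipodal to a point of $H$. So a compatible $G\supseteq H$ has $G\cap\mathcal C=T$. Together with the density claim, this shows that distinct pairs $(\mathcal C,T)$ require distinct sets $G$.

There are $2^{m^2-O(m\log m)}$ threshold functions of $m$ Boolean variables (Kahn, Komlós and Szemerédi, 1995, sharpening Zuev, 1989). For $s\ge4$, take any nonzero threshold function of $s-3$ variables and form its OR with two further variables. The result is a threshold set $T$ of density above $\frac34$. For $s\le3$, take $T=\mathcal C$. Hence
$$K_{E_s}\ge2^{d-r}\tbinom dr2^{s^2-O(s\log s)}.\qquad∎$$

### C.4 Proof of part 3

**Lower bound.** Let a compatible $G$ contain a $j$-dimensional subcube, and translate so that this subcube contains $0$. Every point of $G$ has weight at most $r$, and has at most $r-j$ ones outside the free coordinates. So $|G|=O_s(d^{r-j})$.

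Kleitman's (1966) diameter theorem also gives $|G|\le2\sum_{i\le\lfloor r/2\rfloor}\binom di$.

A subcube of $G$ is determined by its heaviest vertex and a subset of that vertex's support. So $G$ contains at most $2^r|G|$ subcubes. All $2^{d-j}\binom dj$ subcubes of dimension $j$ must be covered, which gives the lower bound.

**Upper bound for $2j\le r$.** The set $\theta_0\oplus\mathcal F$ lies within distance $j$ of $\theta_0$. Put $r'=\lfloor r/2\rfloor-j$. A direct sum of $r'$ Hamming codes of length $\Theta_s(d)$, with the remaining coordinates unrestricted, has covering radius $r'$ and $O_s(2^d/d^{r'})$ words. The balls of radius $\lfloor r/2\rfloor$ around these words form the required cover.

**Upper bound for $2j>r$.** Let $F$ consist of the $2j-r$ lightest addresses, and put
$$\mathcal G=\{A:\ \text{some }A'\in\mathcal F\text{ has }A'\cap F=A\cap F\text{ and }|A'|=|A|\}.$$
Then $\mathcal G\supseteq\mathcal F$, and $\theta_0\oplus\mathcal G$ has $O_s(2^dd^{2j-r})$ possible values. It remains to bound its diameter by $r$.

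Like $\mathcal F$, the family $\mathcal G$ is closed under deleting an element, and under exchanging an element outside $F$ for an unused one in $F$. So it suffices to bound $|A_1|+|A_2|$ for disjoint members. After exchanges that keep them disjoint, either $A_1\cup A_2\subseteq F$ or $F\subseteq A_1\cup A_2$.

In the first case the sum is at most $|F|\le r$. In the second, their witnesses in $\mathcal F$ satisfy $F\subseteq A_1'\cup A_2'$ and
$$|A_1'\cup A_2'|=|A_1'\triangle(A_2'\setminus A_1')|\le j .$$
Each $A_i$ therefore has at most $j-|F|$ elements outside $F$. Hence $|A_1|+|A_2|\le2j-|F|=r$. ∎
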